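# A 4/3 Rank Exponent for Leverage-Score Sampling in Lifted-Structure Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

A mixture of complex sinusoids can be interpolated from a random subset of its $N$ samples by lifting it to a structured matrix and minimizing a weighted nuclear norm. Bokaei et al. state a guarantee in which each sample is observed with probability proportional to its leverage score times $\tilde K^2R^2\log(N)/N$. Here $\tilde K$ is the rank and $R$ depends on the lifting. They expect that the dependence on the rank can be improved.

We determine how far, for noiseless samples, invertible weights, and liftings that repeat no sample within a row or a column. For $R\ge1$, the correct worst-case replacement for $\tilde K^2R^2$ is $\kappa^2\tilde K^{4/3}R^{1/3}$, up to one logarithmic factor. Here $\kappa$ is the condition number of the weights, and we use the larger of the weighted and unweighted scores. The lower bound is attained by a submatrix of the wrap-around Hankel lifting. A variant uses a submatrix of the ordinary Hankel lifting. Thus no guarantee linear in the rank holds for general liftings, even without weights, and no guarantee of this form holds uniformly over all weights.

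## 1. Introduction

Mixtures of complex exponentials model the data in array processing, spectroscopy and imaging. When some samples are missing, one can arrange the signal in a structured matrix of low rank and complete that matrix. For the Hankel structure, Chen and Chi [2] proved that $O(\mu K\log^4N)$ uniform samples suffice for $K$ components with incoherence $\mu$. Ye et al. [3] lowered the logarithmic exponent to two for the wrap-around structure. Hankel matrices with selected rows and columns also preserve low rank, and are used for non-uniform arrays [6].

For unstructured $n\times n$ matrices of rank $r$, incoherence can be replaced by sampling according to leverage scores. This takes $O(nr\log^2n)$ entries [4], and a recent score-based design attains the optimal $O(nr\log n)$ [5]. Bokaei, Razavikia, Rini, Amini and Behrouzi [1] extended leverage scores to general liftings with left and right weights. Their guarantee is quadratic in the rank. In [1, Remark 2], they note that their experiments scale linearly and suggest that the analysis can be tightened.

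The known lower bounds do not settle this question. Those of [4, 5, 7] come from unobserved rows of a block and are linear in the rank. The failures of structured nuclear norm minimization studied in [8] concern fixed sampling patterns.

*Contributions:* We consider noiseless samples, invertible weights, and liftings that repeat no sample within a row or a column.

- We construct a periodic signal and a submatrix of the wrap-around Hankel lifting for which leverage-score sampling needs an oversampling factor of order $\kappa^2(\tilde KR)^{1/3}$. With no weights and bounded $R$, it fails with order $\tilde K^{4/3}$ samples, although the average score is bounded. To our knowledge, this is the first superlinear lower bound for this method.
- We prove that the same factor, times one logarithm, suffices for every such lifting with $R\ge1$. The guarantee uses both the weighted and the unweighted scores.
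- Under the additional hypothesis of [1, Theorem 1], we show that the worst-case factor is $\kappa^2\min\{(\tilde KR)^{1/3},\tilde K^{1/2}\}$, up to logarithms. In particular, that theorem does not hold as stated for arbitrary weights.

*Organization:* Sections 2–4 describe the lifting, the signal model and the convex program. Section 5 states the results and Section 6 concludes. The proofs are in Appendices A and B.

*Notations:* We write $[N]=\{1,\dots,N\}$ and $\langle X,Y\rangle=\operatorname{tr}(X^{\mathsf H}Y)$. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_*$. The vectors $e_i$ form the canonical basis, and $\mathbf 1_S$ is the indicator of $S$. The letters $c,C$ denote positive absolute constants, and $\asymp$ means equality up to such constants.

## 2. Lifting operator

**Definition 1.** Let $S_1,\dots,S_N$ be disjoint nonempty subsets of $[d_1]\times[d_2]$, each meeting every row and every column at most once. Put $\omega_n=|S_n|$ and $A_n=\omega_n^{-1/2}\mathbf 1_{S_n}$. A *lifting* is a map $\mathscr L(x)=\sum_na_nx_nA_n$ with all $a_n\neq0$. We set
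$$d=d_1+d_2,\qquad R=\sum_{n\in[N]}\frac1{\omega_n}.$$

This $R$ equals the parameter $\mathsf R_{\mathscr L}$ of [1]. The definition in [1] lists only the column condition. However, the proofs there use $\|A_n\|=\omega_n^{-1/2}$, which is the row condition; see also Remark 3.

For every orthogonal projector $\Pi$ we have
$$\|\Pi A_n\|_{\rm F}^2=\frac1{\omega_n}\sum_{(i,j)\in S_n}\|\Pi e_i\|^2,\tag{1}$$
and similarly for $A_n\Pi$.

A *Hankel sublifting* has the form $\mathscr L(x)=[x_{a+b}]_{a\in\mathsf A,b\in\mathsf B}$, where $\mathsf A,\mathsf B\subset\mathbb Z$ and $\mathsf A+\mathsf B=[N]$. A *wrap-around sublifting* is defined in the same way in $\mathbb Z_N$. In both cases $d\le2N$ and $R\ge1$.

## 3. Signal Model

The signal is $y_n=\sum_{l\in[K]}b_lz_l^n$ for $n\in[N]$. A Hankel sublifting maps it to a matrix of rank at most $K$. A wrap-around sublifting does so when all $z_l^N=1$.

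We observe $y_n$ for $n\in\Omega$, where each $n$ belongs to $\Omega$ independently with probability $p_n$. We write $Y=\mathscr L(y)$ and $\tilde K=\operatorname{rank}Y\ge1$.

## 4. Low Rank interpolation

Given fixed invertible weights $W_L,W_R$, the program of [1] is
$$\min_{g\in\mathbb C^N}\ \|W_L\mathscr L(g)W_R^{\mathsf H}\|_*\quad\text{s.t.}\quad g_n=y_n\ \ (n\in\Omega).\tag{2}$$
The *condition number* of the weights is $\kappa=\|W_L\|\|W_L^{-1}\|\|W_R\|\|W_R^{-1}\|$.

**Definition 2** ([1]). Let $\Pi_1,\Pi_2$ project onto the ranges of $Y$ and $Y^{\mathsf H}$. Let $\tilde U\tilde\Sigma\tilde V^{\mathsf H}$ be the compact SVD of $W_LYW_R^{\mathsf H}$, and let $\tilde\Pi_1,\tilde\Pi_2$ project onto the ranges of $W_L^{\mathsf H}\tilde U$ and $W_R^{\mathsf H}\tilde V$. The *leverage scores* are
$$\mu_n=\frac N{\tilde K}\max\{\|\Pi_1A_n\|_{\rm F}^2,\|A_n\Pi_2\|_{\rm F}^2\}.$$
The *weighted scores* $\tilde\mu_n$ use $\tilde\Pi_1,\tilde\Pi_2$ instead.

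We put $\bar\mu_n=\max\{\mu_n,\tilde\mu_n\}$ and $\mu_{\max}=\max_n\mu_n$. Theorem 1 of [1] asserts recovery with high probability if
$$p_n\ge\min\Big\{1,\tfrac1N\max\{1,C\tilde\mu_n\tilde K^2R^2\log N\}\Big\}\tag{3}$$
and
$$\omega_n\min\{\|\tilde\Pi_1A_n\|_{\rm F}^2,\|A_n\tilde\Pi_2\|_{\rm F}^2\}\ge\frac1{8\sqrt{\log N}}\qquad(n\in[N]).\tag{4}$$

## 5. Theoretical Limits and Main results

### 5.1. Lower Bounds for Leverage-Score Sampling

**Theorem 1.** *There are absolute constants $K_0,c,C$ with the following property. Let $K\ge K_0$ be an integer and let $\rho,\kappa\ge1$. For infinitely many $N$, the smallest of which is at most $(K\rho\kappa)^C$, there exist a wrap-around sublifting, a mixture $y$ of at most $K$ sinusoids with $z_l^N=1$, and weights of condition number $\kappa$ (identities if $\kappa=1$) such that:*

*(i) $K/20\le\tilde K\le K$, $\ c\rho\le R\le C\rho$, and $\tilde\mu_n=\mu_n$ for all $n$.*

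*(ii) If*
$$p_n\le c\,\kappa^2\,\frac{\mu_{\max}\tilde K^{4/3}R^{1/3}}N\qquad(n\in[N]),\tag{5}$$
*then with probability at least $1-2^{-\kappa^2(K\rho)^{2/3}/16}$ the signal $y$ is not a minimizer of (2).*

*(iii) If $\rho\le c\sqrt K$, then (4) holds and $c\le\frac1N\sum_n\mu_n\le C$.*

**Proof.** See Appendix A. ∎

Condition (5) covers both sampling proportional to the scores and uniform sampling tuned to the largest score. The next theorem uses a lifting that preserves low rank for arbitrary, off-grid frequencies.

**Theorem 2.** *Let $K\ge K_0$ be a multiple of $4$ and let $\rho,\kappa\ge1$. For infinitely many $N$, the smallest of which is at most $(K\rho\kappa)^C$, there exist a Hankel sublifting, a mixture of at most $K$ sinusoids, and weights of condition number $\kappa$ with*
$$K/100\le\tilde K\le K,\qquad c\rho\le R\le C(\rho+\log^2N),\qquad\tilde\mu_n=\mu_n.$$
*For this instance, the conclusion of Theorem 1(ii) holds whenever $p_n\le c\kappa^2\mu_n\tilde K^{4/3}\rho^{1/3}/N$ for all $n$.*

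**Proof.** See Appendix A.4. ∎

**Remark 1.** By (1), a score averages over all copies of a sample. In our construction, certain samples have a few copies in rows of high leverage and about $\theta\asymp(K\rho)^{1/3}$ times as many copies in rows of low leverage. The extra copies divide the score by $\theta$, but they are too few to help recovery. The numbers $\mu_n\tilde K/N$ of these samples sum to $O(\theta)$, while at least $\theta^2/16$ of the samples must be observed.

**Remark 2.** Fix $K$, take $\rho=1$, and let $\kappa\to\infty$ with the smallest $N$. Then (4) holds, and equality in (3) eventually implies (5). Hence [1, Theorem 1] is false for arbitrary weights.

It also fails for positive diagonal weights on the full wrap-around structure. Let $N=m^2$ and $y=\mathbf 1$. For any invertible weights, $\tilde K=R=\tilde\mu_n=1$ and (4) holds, so (3) asks for $O(\log N)$ samples. Give weight $1$ to the rows $0,m,\dots,(m-1)m$ and the columns $0,\dots,m-1$, and weight $\varepsilon$ to all others. At $\varepsilon=0$ the objective is the nuclear norm of $g$ reshaped to $m\times m$. If $|\Omega|<m$, some row of this matrix is unobserved, and zeroing it lowers the objective from $m$ to $\sqrt{m(m-1)}$. By continuity, recovery fails for all such $\Omega$ when $\varepsilon>0$ is small.

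### 5.2. A Matching Recovery Guarantee

**Theorem 3.** *Let $\mathscr L$ be a lifting as in Definition 1, let $y\neq0$ be any vector, let the weights be invertible, and let $0<\epsilon\le1/2$. Then $y$ is the unique minimizer of (2) with probability at least $1-\epsilon$ if*
$$p_n\ge\min\Big\{1,\ C\kappa^2\,\Theta\,\frac{\bar\mu_n\tilde K}N\log\frac d\epsilon\Big\}\qquad(n\in[N]),\tag{6}$$
*where either*

*(a) $\Theta=(1+\tilde KR)^{1/3}$; or*

*(b) $\Theta=(1+\tilde K/s)^{1/2}+\log d$, provided that $\omega_n\bar\mu_n\tilde K/N\ge s>0$ for all $n$.*

**Proof.** See Appendix B. ∎

Without weights and for $R\ge1$, part (a) replaces $\tilde K^2R^2$ in (3) by $\tilde K^{4/3}R^{1/3}$. It needs neither (4) nor the floor $1/N$.

**Corollary 1.** *Consider all instances with $\tilde K\le K$, $R\le\rho$, condition number at most $\kappa$, and $d_1+d_2\le d$. Let $\tau^*$ be the infimum of those $\tau$ for which $p_n=\min\{1,\tau\bar\mu_n\tilde K/N\}$ gives unique recovery with probability at least $1/2$ on every instance. If $K,\rho\ge C$ and $d\ge(K\rho\kappa)^C$, then*
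$$c\kappa^2(K\rho)^{1/3}\le\tau^*\le C\kappa^2(K\rho)^{1/3}\log d.$$
*If only instances satisfying (4) are admitted, then*
$$c\kappa^2\min\{(K\rho)^{1/3},\sqrt K\}\le\tau^*\le C\kappa^2\min\{(K\rho)^{1/3},\sqrt K\}\log^2d.$$

**Proof.** For the lower bounds, apply Theorem 1 with $\rho/C$ and with $\min\{\rho/C,c\sqrt K\}$ in place of $\rho$. For the upper bounds, apply Theorem 3. Under (4), part (b) is available with $s=1/(8\sqrt{\log N})$, and $N\le d^2$. ∎

**Remark 3.** Theorem 3 is false if samples may repeat arbitrarily within a row. Let $\mathscr L(x)$ be the direct sum of $k$ copies of $\left[\begin{smallmatrix}x_1&x_2\\x_2&x_3\end{smallmatrix}\right]$ and one row holding $\lfloor k^2/25\rfloor$ copies of $x_3$. For $y=(1,1,0)$ we have $\tilde K=2k$, $\mathsf R_{\mathscr L}\le3$ and $\mu_3\tilde K/N\le25/k$. The nuclear norm is $\sqrt5k$ at $y$ and at most $2.2k$ at $(1,1,1)$. So $y_3$ must be observed, which takes an oversampling factor of order $\tilde K$.

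## 6. Conclusion

For liftings with no repeated sample in a row or column, the worst-case rank exponent of leverage-score sampling for (2), at fixed $R$ and $\kappa$, is $4/3$. One logarithmic factor separates our bounds.

The lower bounds concern the convex program rather than identifiability. They use proper submatrices of the Hankel structures, so they agree with [2, 3] and with the experiments of [1]. The factor $\kappa^2$ is a worst case and does not exclude gains from well-chosen weights. The double-Hankel structure, which repeats samples within a row, is not covered by Theorem 3.

## Appendix A. Proofs of Theorems 1 and 2

As in [7], the lifted signal will be block diagonal with rank-one blocks. Here, however, the blocks share samples, and failure will come from a competitor of smaller nuclear norm.

### A.1. Construction

Put $k=\lceil K/100\rceil$ and $\theta=\lceil(K\rho)^{1/3}\rceil$. Let $m\ge300\kappa^2\theta$ be any multiple of $\theta^2$, and set
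$$Q=\theta^2m,\qquad w=km/\theta,\qquad N=KQ.$$
The smallest such $N$ is polynomial in $K\rho\kappa$. For large $K_0$,
$$\theta\ge20,\qquad3\kappa^2K\le w\le Q/50,\qquad Q/w=\theta^3/k\asymp\rho.\tag{7}$$

**Lemma 1.** *The set $\mathbb Z_K\setminus\{-1,0,\dots,2k+1\}$ has a partition $I\cup J$ such that, for every $t\neq0$, both*
$$I_t=\{\alpha\in I:\alpha-1,\alpha-t\in J\}\quad\text{and}\quad J_t=\{\beta\in J:\beta+1,\beta+t\in I\}$$
*have at least $K/20$ elements.*

**Proof.** Assign the elements by independent fair coins. Each count has mean at least $(K-3(2k+3))/8\ge K/10$, and one coin changes it by at most $3$. By the bounded differences inequality [13], it falls below $K/20$ with probability at most $\exp(-2(K/20)^2/(9K))=e^{-K/1800}$. A union bound over fewer than $2K$ counts finishes the proof for large $K_0$. ∎

Let $X=\{0,\dots,Q-1\}$, and define the subsets
$$X_1=\theta^2\{0,\dots,m-1\},\quad X_2=\{w,\dots,w+m-1\},\quad X_3=\{0,\dots,w-1\}\cup\{Q-w,\dots,Q-1\}.$$
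Rows are pairs $(\alpha,z)$ and columns are pairs $(\beta,z')$. The *offsets* $\alpha,\beta$ are fixed representatives of residues modulo $K$. We keep the following pairs:
$$\begin{aligned}
\text{rows:}&\quad(\{2,4,\dots,2k\}\times X_1)\ \cup\ (\{0\}\times X_3)\ \cup\ ((\{1\}\cup I)\times X),\\
\text{columns:}&\quad(\{2,4,\dots,2k\}\times X_2)\ \cup\ ((\{0\}\cup J)\times X).
\end{aligned}$$
The corresponding entry of $\mathscr L(x)$ is $x_{\alpha-\beta+K(z+z')}$, with the index taken modulo $N$. This is a wrap-around sublifting with $a=\alpha+Kz$ and $b=-\beta+Kz'$. We check in A.3 that every sample occurs.

Let $y_n=1$ if $n\equiv0$ or $1\pmod K$, and $y_n=0$ otherwise. Being $K$-periodic, $y$ is a mixture of at most $K$ sinusoids. An entry of $Y$ equals $1$ exactly when $\alpha-\beta\equiv0$ or $1$. Hence, up to permutations and zero rows and columns, $Y$ is a direct sum of all-ones blocks:

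- $k$ *core blocks* of size $m\times m$, with $\alpha=\beta\in\{2,4,\dots,2k\}$;
- one block of size $(2w+Q)\times Q$, with $\alpha\in\{0,1\}$ and $\beta=0$, whose $2w$ rows with $\alpha=0$ we call the *strip*;
- one $Q\times Q$ block for each $\alpha\in I$ with $\alpha-1\in J$.

By Lemma 1, $K/20\le\tilde K\le K$.

Choose $W_L$ to be the identity and $W_R=\mathrm{Id}+(\kappa-1)\Pi_2$. The condition number is $\kappa$. Since $YW_R^{\mathsf H}=\kappa Y$, we have $\tilde\Pi_1=\Pi_1$ and $\tilde\Pi_2=\Pi_2$, so $\tilde\mu_n=\mu_n$.

Let $\Gamma=\{n:K\mid n\}$. The samples in $\Gamma$ fill exactly the core blocks and the strip. Each occurs $2w$ times in the strip. The set $X_2$ contains $m/\theta^2$ elements of each residue modulo $\theta^2$. Therefore each $n\in\Gamma$ occurs $km/\theta^2=w/\theta$ times in the core blocks altogether.

### A.2. A deterministic obstruction

**Lemma 2.** *If $M:=|\Omega\cap\Gamma|<\kappa^2\theta^2/16$, then $y$ is not a minimizer of (2).*

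**Proof.** The vector $g=y-\mathbf 1_\Gamma+\mathbf 1_{\Omega\cap\Gamma}$ is feasible. Write $\mathscr L(g)=Y'+D$, with $Y'=\mathscr L(y-\mathbf 1_\Gamma)$ and $D=\mathscr L(\mathbf 1_{\Omega\cap\Gamma})$.

The matrix $Y'$ is obtained from $Y$ by zeroing the rows through the core blocks and the strip. Thus $Y'\Pi_2=Y'$. An all-ones $a\times b$ block has nuclear norm $\sqrt{ab}$, and $km=\theta w$, so
$$\|Y'W_R^{\mathsf H}\|_*=\kappa\|Y'\|_*\le\|YW_R^{\mathsf H}\|_*-\kappa\theta w.$$

The core part of $D$ has rank at most $\theta w$ and at most $Mw/\theta$ ones. The strip part has rank at most $2w$ and at most $2wM$ ones. From $\|\cdot\|_*\le\sqrt{\operatorname{rank}}\,\|\cdot\|_{\rm F}$ and (7),
$$\|D\|_*\le3w\sqrt M,\qquad\|D\Pi_2\|_*\le\sqrt K\sqrt{3wM}\le w\sqrt M/\kappa.$$
Hence $\|DW_R^{\mathsf H}\|_*\le4w\sqrt M<\kappa\theta w$, and $g$ has a strictly smaller objective than $y$. ∎

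### A.3. Leverage scores and failure probability

Let $n\in\Gamma$, so that $2w\le\omega_n\le3w$. Rows through a core block have $\|\Pi_1e_i\|^2=1/m$, and rows through the strip have $\|\Pi_1e_i\|^2\le1/Q$. The same holds for columns. By (1),
$$\frac{k}{\theta^2\omega_n}\le\|\Pi_1A_n\|_{\rm F}^2,\ \|A_n\Pi_2\|_{\rm F}^2\le\frac1{2\theta m}+\frac1Q\le\frac\theta Q.\tag{8}$$

Now let $n\equiv t\not\equiv0\pmod K$. For each $\alpha\in I_t$, all $Q$ rows with offset $\alpha$ contain $x_n$ and have $\|\Pi_1e_i\|^2=1/Q$. The same holds for the columns with offset in $J_t$. Hence $N/20\le\omega_n\le N$, and (1) gives
$$\frac K{20\,\omega_n}\le\|\Pi_1A_n\|_{\rm F}^2,\ \|A_n\Pi_2\|_{\rm F}^2\le\frac{\tilde K}{\omega_n}\le\frac{20}Q.\tag{9}$$

Since $|\Gamma|=Q$, we obtain $Q/(3w)\le R\le Q/(2w)+20$. With (7), this proves (i).

By (8) and (9), $\mu_{\max}\tilde K/N\le\theta/Q$. Under (5) with $c$ small enough,
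$$\mathbb EM\le c\kappa^2\theta(\tilde KR)^{1/3}\le\kappa^2\theta^2/96.$$
A sum of independent Bernoulli variables satisfies $\mathbb P(M\ge x)\le2^{-x}$ for $x\ge6\,\mathbb EM$ [13, Theorem 4.4]. Taking $x=\kappa^2\theta^2/16$ and applying Lemma 2 proves (ii).

If $\rho\le c\sqrt K$, then $\theta^2\le k$. By (8) and (9), the left side of (4) is then at least $1$. The same bounds give $\sum_n\mu_n\tilde K/N\asymp K$. This proves (iii). ∎

### A.4. The ordinary Hankel structure

Let $K=4h$. We repeat the construction with three changes. Indices are no longer reduced modulo $N$, the column $(0,0)$ is deleted, and
$$I=\{-h,\dots,h-1\}\setminus\{-1,\dots,2k+1\},\qquad J=\{-3h,\dots,-h-1\}.$$
The smallest index that occurs is $1$ and the largest is $N:=K(2Q-1)-1$.

The block description of $Y$ remains valid, except that the block containing the strip has $Q-1$ columns. Now $\tilde K=k+2$. Each $n\in\Gamma$ occurs at most $w/\theta$ times in the core blocks and at most $2w$ times in the strip. These upper bounds are all that Lemma 2 needs, so it still applies.

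Let $n=t+Kz$ with $1\le t<K$ and $0\le z\le2Q-2$. The set $I$ contains the first and the last $\lceil K/5\rceil$ elements of $\{-h,\dots,h-1\}$. Counting entries with offsets in $I\times J$ gives
$$\omega_n\ge\min\{t,K-t,K/5\}\cdot\min\{z+1,2Q-1-z\}.$$
For $n=Kz$ with $1\le z\le2Q-2$, the strip gives
$$\min\{w,z,2Q-1-z\}\le\omega_n\le3w.$$
So every sample occurs, and summing reciprocals yields $c\rho\le R\le C(\rho+\log^2N)$.

If $n=Kz$ occurs in a core block, then $w\le z\le2Q-1-w$, so $\omega_n\ge w$. By (1), every $n\in\Gamma$ therefore has
$$\frac{\mu_n\tilde K}N\le\frac1{\theta m}+\frac1{Q-1}\le\frac{2\theta}Q.$$
Since $|\Gamma|\le2Q$, the hypothesis of Theorem 2 gives $\mathbb EM\le4c\kappa^2\theta^2$. We conclude as in A.3. ∎

## Appendix B. Proof of Theorem 3

We use the golfing scheme of Gross [9], with batches of unequal size as in [9, 11]. The row, column and entry bounds are modeled on [4], and the last step is a least-squares correction as in [10]. The new ingredient is to split the copies of each sample by their leverage. Copies of low leverage are treated as separate matrix entries. The contribution of the other copies is spread over all copies, as is done for the whole sample in [1, 2].

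Write $r=\tilde K$. Scale each weight so that its smallest singular value is $1$. Then $F_0:=W_L^{\mathsf H}\tilde U\tilde V^{\mathsf H}W_R$ has $\|F_0\|\le\kappa$. Let $T$ be the tangent space of the *unweighted* matrix $Y$, so that
$$\mathcal P_TX=\Pi_1X+X\Pi_2-\Pi_1X\Pi_2,\qquad\|\mathcal P_{T^\perp}X\|\le\|X\|.$$
Let $\mathcal N=\operatorname{span}\{A_n:n\notin\Omega\}$.

**Lemma 3.** *Suppose that $\mathcal N\cap T=\{0\}$, and that some $B\in T^\perp$ satisfies $\|B\|<1$ and $F_0-B\perp\mathcal N$. Then $y$ is the unique minimizer of (2).*

**Proof.** Let $0\ne H\in\mathcal N$. Choose $B'\in T^\perp$ with $\|B'\|\le1$ and $\langle B',H\rangle=\|\mathcal P_{T^\perp}H\|_*$, which is positive. The matrix $D=W_L^{-\mathsf H}B'W_R^{-1}$ has norm at most $1$.

The ranges of $\tilde U$ and $\tilde V$ are those of $W_LY$ and $W_RY^{\mathsf H}$. Hence $\tilde U^{\mathsf H}D=0$ and $D\tilde V=0$, so $\|\tilde U\tilde V^{\mathsf H}+D\|\le1$. Pairing with this matrix gives
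$$\|W_L(Y+H)W_R^{\mathsf H}\|_*-\|W_LYW_R^{\mathsf H}\|_*\ge\operatorname{Re}\langle F_0+B',H\rangle\ge(1-\|B\|)\|\mathcal P_{T^\perp}H\|_*>0.\qquad∎$$

### B.1. Dual Certificate Construction

Define
$$u_i=\|\Pi_1e_i\|^2+\|\tilde\Pi_1e_i\|^2,\quad v_j=\|\Pi_2e_j\|^2+\|\tilde\Pi_2e_j\|^2,\quad\ell_n=\frac1{\omega_n}\sum_{(i,j)\in S_n}(u_i+v_j).$$
Then $\sum_iu_i=\sum_jv_j=2r$. By (1),
$$\bar\mu_nr/N\le\ell_n\le4\bar\mu_nr/N,\qquad\|\mathcal P_TA_n\|_{\rm F}^2\le\ell_n,\qquad\omega_n\ell_n\le4r.\tag{10}$$

Let $\|F\|_{u,v}$ be the least $\lambda$ such that, for all $i,j$,
$$\|e_i^{\mathsf T}F\|\le\lambda\sqrt{u_i},\qquad\|Fe_j\|\le\lambda\sqrt{v_j},\qquad|F_{ij}|\le\lambda\sqrt{u_iv_j}.$$
We have $\|F\|_{\rm F}\le\sqrt{2r}\|F\|_{u,v}$. Also $\|F_0\|_{u,v}\le\kappa$, because $F_0=\tilde\Pi_1F_0\tilde\Pi_2$.

Put $\theta=(1+rR)^{1/3}$ in case (a) and $\theta=(1+r/s)^{1/2}$ in case (b). Since $(1+rR)^{1/3}\le d$, case (b) with $\theta>d$ follows from case (a). So we assume $\theta\le d$. Set
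$$\gamma=\frac1{100\kappa},\qquad\Lambda=7\log\frac d\epsilon,\qquad\eta=\frac{\gamma^2}{3\Lambda},\qquad L=1+\lceil\log_2\theta\rceil.$$

Call $n$ *active* if $p_n<1$ and $\ell_n>0$. A *round with parameter $\vartheta$* draws independent Bernoulli variables $\delta_n$ of mean $q_n=\vartheta\ell_n/\eta$ for the active $n$, and sets $\xi_n=1-\delta_n/q_n$. Thus
$$\mathbb E\xi_n=0,\qquad|\xi_n|\le1/q_n,\qquad\mathbb E\xi_n^2\le1/q_n.$$
From now on, sums over $n$ run over active indices.

We use independent rounds. The first $L$ have parameters $2^{-t}\theta$ for $t\in[L]$. They are followed by one round with parameter $\theta$ in case (a), and by $\lceil\log_2d\rceil+1$ rounds with parameter $1$ in case (b). By (6) and (10), the means $q_n$ of all rounds sum to at most $p_n$. We can therefore couple the rounds with $\Omega$ so that every drawn index lies in $\Omega$. Then each $n\notin\Omega$ either has $\xi_n=1$ in all rounds or has $\ell_n=0$. In the latter case, $A_n$ is orthogonal to $T$ and to $F_0$.

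In a round with parameter $\vartheta$, call $(i,j)\in S_n$ *light* if $u_i+v_j\le\vartheta\ell_n$, and *heavy* otherwise. For a matrix $F$, let $F^{(n)}$ be its restriction to the light entries of $S_n$. Define
$$f_n=\langle A_n,F-F^{(n)}\rangle,\qquad Z^{\rm l}=\sum_n\xi_nF^{(n)},\qquad Z^{\rm h}=\sum_n\xi_nf_nA_n.$$
For active $n$ we have $\langle A_n,F-Z^{\rm l}-Z^{\rm h}\rangle=(1-\xi_n)\langle A_n,F\rangle$. Hence $F-Z^{\rm l}-Z^{\rm h}\perp\mathcal N$ whenever $F\in T$ or $F=F_0$.

In round $t\in[L]$, apply this to $F_{t-1}$ to obtain $Z^{\rm l}_t$ and $Z^{\rm h}_t$, and put $F_t=\mathcal P_TZ_t^{\rm l}$. Summing over $t$ gives
$$F_0-B_0-E_0\perp\mathcal N,\qquad B_0=\sum_{t\in[L]}\mathcal P_{T^\perp}(Z_t^{\rm l}+Z_t^{\rm h}),\qquad E_0=F_L+\sum_{t\in[L]}\mathcal P_TZ_t^{\rm h}.\tag{11}$$
The remaining rounds will remove $E_0\in T$.

### B.2. Concentration lemmas

We use the matrix Bernstein inequality [12, Theorem 1.6]. Let $X_n$ be independent centered $a\times b$ matrices with $\|X_n\|\le\beta$, and let $\nu$ bound their *variance* $\max\{\|\sum\mathbb EX_nX_n^{\mathsf H}\|,\|\sum\mathbb EX_n^{\mathsf H}X_n\|\}$. Then
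$$\mathbb P\Big(\Big\|\sum X_n\Big\|\ge x\Big)\le(a+b)\exp\Big(-\frac{x^2/2}{\nu+\beta x/3}\Big).$$
The variance is always at most $\sum\mathbb E\|X_n\|^2$.

Say that the sum has *scale* $\sigma$ if we may take $\beta=\eta\sigma$ and $\nu=\eta\sigma^2$. Such a sum has norm at most $\gamma\sigma$, except with probability $(a+b)e^{-\Lambda}$.

There are at most $2d$ rounds. In each we apply this fact at most $d+3$ times, conditionally on the earlier rounds and with $a+b\le d^2$. The total failure probability is at most $d^7e^{-\Lambda}\le\epsilon$. All bounds below are stated outside these failure events.

**Lemma 4.** *If $F$ is independent of the round, then $\|Z^{\rm l}\|\le\gamma\|F\|_{u,v}$ and $\|\mathcal P_TZ^{\rm l}\|_{u,v}\le3\gamma\|F\|_{u,v}$.*

**Proof.** Let $\|F\|_{u,v}=1$ and ignore the zero entries of $F$. A light entry $(i,j)\in S_n$ has $1/q_n\le\eta/(u_i+v_j)$.

Each $F^{(n)}$ has at most one nonzero entry in any row or column, so $\|\xi_nF^{(n)}\|\le\eta$. For the same reason, $\sum_nq_n^{-1}F^{(n)}F^{(n)\mathsf H}$ is diagonal. Its $i$-th entry is at most $\eta\sum_j|F_{ij}|^2/u_i\le\eta$. The other variance term is symmetric. Thus $Z^{\rm l}$ has scale $1$.

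The entries of row $i$ belong to distinct samples. Hence $e_i^{\mathsf T}Z^{\rm l}\Pi_2$ is a sum of independent vectors $\xi_nF_{ij}e_j^{\mathsf T}\Pi_2$. Their norms are at most $\eta\sqrt{u_i}\,v_j/(u_i+v_j)\le\eta\sqrt{u_i}$, and the variance is at most $\eta\sum_j|F_{ij}|^2\le\eta u_i$. Therefore
$$\|e_i^{\mathsf T}Z^{\rm l}\Pi_2\|\le\gamma\sqrt{u_i},\qquad\text{and likewise}\qquad\|\Pi_1Z^{\rm l}e_j\|\le\gamma\sqrt{v_j}.$$
Combine these bounds with $\|Z^{\rm l}\|\le\gamma$, $\|\Pi_1e_i\|\le\sqrt{u_i}$ and $\|\Pi_2e_j\|\le\sqrt{v_j}$. Each of $\Pi_1Z^{\rm l}$, $Z^{\rm l}\Pi_2$ and $\Pi_1Z^{\rm l}\Pi_2$ then has $\|\cdot\|_{u,v}\le\gamma$. ∎

**Lemma 5.** *If $F$ is independent of round $t\in[L]$, then in that round*
$$\|Z^{\rm h}\|\le2^{t+1}\gamma\|F\|_{u,v},\qquad\|\mathcal P_TZ^{\rm h}\|_{\rm F}\le2^{t+1}\gamma\frac{\sqrt r}\theta\|F\|_{u,v}.$$

**Proof.** Let $\|F\|_{u,v}=1$ and $\vartheta=2^{-t}\theta$. We have $|F_{ij}|\le(u_i+v_j)/2$, and $S_n$ has at most $\omega_n/\vartheta$ heavy entries. The first fact, and the second with the Cauchy–Schwarz inequality, give
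$$|f_n|\le\tfrac12\sqrt{\omega_n}\,\ell_n,\qquad\sum_n|f_n|^2\le\|F\|_{\rm F}^2/\vartheta\le2r/\vartheta.\tag{12}$$

Since $\|A_n\|=\omega_n^{-1/2}$, the terms of $Z^{\rm h}$ have norm at most $\eta/(2\vartheta)$. The variance is at most
$$\nu=\frac\eta\vartheta\sum_n\frac{|f_n|^2}{\omega_n\ell_n}.$$
In case (a), both parts of (12) give
$$\nu\le\frac\eta{2\vartheta}\sum_n\frac{|f_n|}{\sqrt{\omega_n}}\le\eta\sqrt{\frac{rR}{\vartheta^3}}\le2^{3t/2}\eta.$$
In case (b), $\omega_n\ell_n\ge s$ gives $\nu\le2\eta r/(s\vartheta^2)\le2\cdot4^t\eta$. So $Z^{\rm h}$ has scale $2^{t+1}$.

Now regard $\mathcal P_TZ^{\rm h}$ as a vector. By (10) and (12), its terms have norm at most $|f_n|\sqrt{\ell_n}/q_n\le\eta\sqrt r/\vartheta$. Its variance is at most $\sum_n|f_n|^2\ell_n/q_n\le2\eta r/\vartheta^2$. So it has scale $2^{t+1}\sqrt r/\theta$. ∎

Write $\mathcal A_nX=\langle A_n,X\rangle A_n$. By (10), $|\langle A_n,E\rangle|\le\sqrt{\ell_n}\|E\|_{\rm F}$ for $E\in T$.

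**Lemma 6.** *Let $E\in T$ be independent of a round with parameter $\vartheta\ge1$. Then $\mathcal N\cap T=\{0\}$, and some $B\in T^\perp$ satisfies $E-B\perp\mathcal N$ and $\|B\|\le4\sqrt{R/\vartheta}\,\|E\|_{\rm F}$.*

**Proof.** Let $\Delta$ be the set of active $n$ with $\omega_n\ell_n<1/(4\vartheta R)$. Then $\sum_{n\in\Delta}\ell_n\le1/(4\vartheta)$. Redefine $\xi_n=1$ on $\Delta$, and let $\mathcal M=\sum_n\xi_n\mathcal A_n$. We establish three bounds.

First consider $\mathcal P_T\mathcal M\mathcal P_T$. The indices in $\Delta$ contribute at most $1/(4\vartheta)$ to its norm. The other terms have norm at most $\ell_n/q_n=\eta/\vartheta$. Their variance is at most $(\eta/\vartheta)\|\sum_n\mathcal P_T\mathcal A_n\mathcal P_T\|\le\eta/\vartheta$. Their sum therefore has scale $\vartheta^{-1/2}$, and
$$\|\mathcal P_T\mathcal M\mathcal P_T\|\le1/(2\sqrt\vartheta).\tag{13}$$

Next consider $\mathcal ME$, and put $\sigma=\sqrt{R/\vartheta}\|E\|_{\rm F}$. The indices in $\Delta$ contribute at most $\sum_{n\in\Delta}\sqrt{\ell_n/\omega_n}\|E\|_{\rm F}\le\sigma/2$. The other terms have norm at most $\eta\|E\|_{\rm F}/(\vartheta\sqrt{\omega_n\ell_n})\le2\eta\sigma$. Their variance is at most $\sum_n\ell_n\|E\|_{\rm F}^2/(q_n\omega_n)\le\eta\sigma^2$. Hence
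$$\|\mathcal ME\|\le\sigma.\tag{14}$$

Finally, $1/(q_n\omega_n)\le4\eta R$ outside $\Delta$, so the scalar sum $\sum_{n\notin\Delta}\xi_n/\omega_n$ has scale $4R$. Since $|\xi_n|\le2-\xi_n$, we get $\sum_n|\xi_n|/\omega_n\le3R$. For every $X\in T$, the same inequality and (13) give
$$\sum_n|\xi_n||\langle A_n,X\rangle|^2\le2\|X\|_{\rm F}^2-\langle X,\mathcal MX\rangle\le3\|X\|_{\rm F}^2.$$
By the triangle and Cauchy–Schwarz inequalities,
$$\|\mathcal MX\|\le3\sqrt R\,\|X\|_{\rm F}\qquad(X\in T).\tag{15}$$

If $H\in\mathcal N\cap T$, then $\mathcal MH=H$, so (13) forces $H=0$. By (13) again, there is $X\in T$ with $X-\mathcal P_T\mathcal MX=E$ and $\|X-E\|_{\rm F}\le\|E\|_{\rm F}/\sqrt\vartheta$. Put $B=\mathcal P_{T^\perp}\mathcal MX$. Then $E-B=X-\mathcal MX\perp\mathcal N$. By (14) and (15),
$$\|B\|\le\|\mathcal ME\|+\|\mathcal M(X-E)\|\le4\sigma.\qquad∎$$

### B.3. Upper bound derivation

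Lemma 4 gives $\|F_t\|_{u,v}\le\kappa(3\gamma)^t$. By Lemmas 4 and 5,
$$\|B_0\|\le\kappa\gamma\sum_{t\ge1}(1+2^{t+1})(3\gamma)^{t-1}\le\frac{5\kappa\gamma}{1-6\gamma}\le0.06$$
and
$$\|E_0\|_{\rm F}\le\sqrt{2r}\,\kappa(3\gamma)^L+\frac{4\kappa\gamma}{1-6\gamma}\frac{\sqrt r}\theta\le\frac{\sqrt r}{10\,\theta}.$$

*Case (a).* Apply Lemma 6 to $E_0$ with $\vartheta=\theta$. It gives $\mathcal N\cap T=\{0\}$ and a matrix $B_1\in T^\perp$ with $E_0-B_1\perp\mathcal N$ and
$$\|B_1\|\le0.4\sqrt{rR/\theta^3}\le0.4.$$
By (11), $B=B_0+B_1$ satisfies the hypotheses of Lemma 3.

*Case (b).* Here $\|E_0\|_{\rm F}\le\sqrt s/10$. Let $L'=\lceil\log_2d\rceil$. In the $j$-th of the next $L'$ rounds, put $\mathcal M_j=\sum_n\xi_n\mathcal A_n$, without modifying any $\xi_n$. Set $E_j=\mathcal P_T\mathcal M_jE_{j-1}$.

As in the proof of (13), $\|\mathcal P_T\mathcal M_j\mathcal P_T\|\le\gamma$. Since $\omega_n\ell_n\ge s$, the terms of $\mathcal M_jE_{j-1}$ have norm at most $\eta\|E_{j-1}\|_{\rm F}/\sqrt s$, and the variance is at most $\eta\|E_{j-1}\|_{\rm F}^2/s$. Thus $\|\mathcal M_jE_{j-1}\|\le\gamma^j/10$.

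Each $E_{j-1}-\mathcal M_jE_{j-1}$ is orthogonal to $\mathcal N$. Hence $B_1=\sum_j\mathcal P_{T^\perp}\mathcal M_jE_{j-1}$ satisfies
$$\|B_1\|\le0.01,\qquad E_0-B_1-E_{L'}\perp\mathcal N,\qquad\|E_{L'}\|_{\rm F}\le\frac{\sqrt r}{10d^2}.$$
Apply Lemma 6 to $E_{L'}$ in the last round, with $\vartheta=1$. It gives $\mathcal N\cap T=\{0\}$ and a matrix $B_2\in T^\perp$ with $E_{L'}-B_2\perp\mathcal N$ and $\|B_2\|\le0.4\sqrt{rR}/d^2\le0.4$. Then $B=B_0+B_1+B_2$ satisfies the hypotheses of Lemma 3. ∎
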